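\documentclass[10pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\SU}{\operatorname{SU}}
\newcommand{\su}{\mathfrak{su}}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}

\begin{document}

\title{Spaces of Timelike Trajectories on the Group $\SU(2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Lie Group $\SU(2)$ and Its Timelike Trajectories}

We write the elements of $G=\SU(2)$ as
$$
q=\begin{pmatrix} x_1+iy_1 & x_2+iy_2\\ -x_2+iy_2 & x_1-iy_1\end{pmatrix},
\qquad x_1^2+y_1^2+x_2^2+y_2^2=1 .
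$$
The basis $X_j=-\frac i2\sigma_j$, built from the Pauli matrices, identifies $\su(2)$ with $\R^3$ and the bracket with the cross product. The Euclidean norm $|u|$ defines a bi-invariant Riemannian metric, in which $G$ is a round sphere of radius $2$. The \emph{control} of a curve $\gamma$ is $u=\gamma^{-1}\dot\gamma=u_1X_1+u_2X_2+u_3X_3$.

Up to an inner automorphism and a constant factor, every time-oriented left-invariant Lorentzian metric on $G$ has future cone and length functional
$$
C_c=\Big\{u \ \Big|\ u_1>\sqrt{u_2^2/c_2^2+u_3^2/c_3^2}\Big\},\qquad
l(\gamma)=\int\sqrt{u_1^2-u_2^2/c_2^2-u_3^2/c_3^2}\,dt,
$$
where $c=(c_2,c_3)\in(0,\infty)^2$. Define $\lambda=\lambda(c)\in(0,1)$ by
$$
2\pi\lambda=\text{the length of the curve } \partial C_c\cap\{|u|=1\}.
$$
We call $2\pi\lambda$ the \emph{perimeter} of the cone. The cone is \emph{round} if $c_2=c_3=\tan\alpha$, and then $\lambda=\sin\alpha$.

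The case $c=(1,1)$, $\lambda=1/\sqrt2$, is the problem of Ali and Sachkov \cite{AS}. They show that it is completely controllable and has no longest trajectories, because a closed timelike curve can be inserted any number of times. We ask which timelike trajectories can be obtained from one another by continuous deformation, and more generally what space they form.

Let $\Omega(q)$ be the manifold of $C^1$ curves $[0,1]\to G$ from $\Id$ to $q$, with the $C^1$ topology. It has the homotopy type of the loop space $\Omega S^3$. Put
$$
P_c(q)=\{\gamma\in\Omega(q)\mid u(t)\in C_c \text{ for all } t\},\qquad
\Lambda_c=\{\gamma\in C^1(\R/\Z,G)\mid u(t)\in C_c\text{ for all } t\}.
$$
The components of these spaces are the \emph{timelike homotopy classes}. For round cones, we find the homotopy type of $P_c(q)$ for every $q$ (Theorem \ref{th1}) and solve the length maximization problem in every class (Theorem \ref{th2}). For arbitrary $c$, we find the homotopy type of $\Lambda_c$ (Theorem \ref{th3}). It depends only on the perimeter, and it determines the perimeter. Non-round cones with $q\ne\Id$ are not treated.

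Timelike homotopy goes back to Smith \cite{Smith}, and Galloway \cite{Gal} maximized length within free timelike homotopy classes. Uhlenbeck's Morse theory \cite{Uhl} describes timelike path spaces under global hyperbolicity, which fails here; see also the globally hyperbolic examples in \cite{MS,Gun}. Monroe \cite{Mon}, following Flaherty, notes that the sphere $S^3$ with a timelike Hopf field is not timelike simply connected. The closest results that we know concern curves on $S^2$ with constrained curvature, where the cone degenerates to a plane sector. Saldanha \cite{Sal} obtained wedges of $\Omega S^3$ with spheres for locally convex curves, and Saldanha and Z\"uhlke \cite{SZ} counted the components of closed curves for any curvature interval. We do not use these results.

\section{Smoothing of Trajectories}

The path spaces below are metrizable Banach manifolds, so weak homotopy equivalences between them and CW complexes are homotopy equivalences \cite{Pal}. Let $\HH(q)$ be the Hilbert manifold of $H^1$ curves from $\Id$ to $q$. A family of Lipschitz curves with a compact parameter space is \emph{admissible} for $C_c$ if it is continuous in the uniform topology and all its controls take values in one compact subset of $C_c$.

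\begin{lemma}\label{smooth}
\begin{itemize}
\item[(1)] The homotopy groups of $P_c(q)$, of $\Lambda_c$, and of the pairs $(P_{c'}(q),P_c(q))$ with $C_c\subset C_{c'}$ can be computed using admissible families and admissible homotopies.
\item[(2)] $\Lambda_c\simeq S^3\times P_c(\Id)$.
\item[(3)] If $O\subset\R\times\HH(q)$ is open, then $O\cap(\R\times\Omega(q))\to O$ is a homotopy equivalence.
\end{itemize}
\end{lemma}

\begin{proof}
Regard $G$ as the unit quaternions. Extend a closed curve periodically, and extend a curve from $\Id$ to $q$ by $\gamma(-t)=\gamma(t)^{-1}$, $\gamma(1+t)=q\gamma(1-t)^{-1}q$. Let $S_\varepsilon\gamma(t)$ be the radial projection to $G$ of the mean of $\gamma$ over $[t-\varepsilon,t+\varepsilon]$. In the second case the endpoints are preserved, because $y+y^{-1}$ is real for $y\in G$.

For small $\varepsilon>0$, the operator $S_\varepsilon$ is continuous from the uniform topology to the $C^1$ topology. On an admissible family, the control of $S_\varepsilon\gamma$ differs by $O(\varepsilon)$ from an average of values of $u$. It therefore lies in the open convex cone. Finally, $S_\varepsilon\gamma\to\gamma$ in $C^1$ uniformly on $C^1$-compact sets, and in $H^1$ uniformly on $H^1$-compact sets. This proves (1) and (3).

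The map $\gamma\mapsto(\gamma(0),\gamma(0)^{-1}\gamma)$ is a bijection on admissible families, so (1) gives (2).
\end{proof}

\section{Trajectories with Fixed Endpoints}

In this section and the next the cone is round, $\lambda=\sin\alpha$, and $P(q)=P_c(q)$. We describe the endpoint $q$ by
$$
x_1-iy_2=re^{i\psi},\qquad 0\le r\le1 .
$$

\subsection{Reduction to the Riemannian Sphere}

Put $Q(u)=u_1^2\tan^2\alpha-u_2^2-u_3^2$. For every $b\in\R$,
\begin{equation}\label{ident}
\lambda^2b^2-|u-bX_1|^2=Q(u)-(1-\lambda^2)\Big(b-\frac{u_1}{1-\lambda^2}\Big)^2 .
\end{equation}
Thus the cone is the union of the balls $|u-bX_1|<\lambda b$, $b>0$. For $\tau>0$ we set
\begin{equation}\label{subst}
p(t)=\gamma(t)e^{-2\tau tX_1}.
\end{equation}
This curve joins $\Id$ to $q_\tau=qe^{-2\tau X_1}$ and has Riemannian speed $|\dot p|=|u-2\tau X_1|$. Such a substitution is standard in Zermelo navigation with a Killing wind (see \cite{CJS}). Here it is suggested by the formula of \cite{AS} for the extremals as products of two exponentials. Define
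$$
E=\Big\{(\tau,\gamma)\in(0,\infty)\times\HH(q)\ \Big|\ \int_0^1|u-2\tau X_1|^2dt<4\lambda^2\tau^2\Big\},
\qquad
\tau(\gamma)=\frac1{2(1-\lambda^2)}\int_0^1u_1\,dt .
$$

\begin{proposition}\label{red}
For $\gamma\in P(q)$, let $\gamma^0$ be its reparameterization with constant $u_1$. Then $\gamma\mapsto(\tau(\gamma),\gamma^0)$ is a homotopy equivalence $P(q)\to E$.
\end{proposition}

\begin{proof}
Let $E^\infty\subset(0,\infty)\times\Omega(q)$ be given by the pointwise inequality $|u-2\tau X_1|<2\lambda\tau$. By \eqref{ident}, forgetting $\tau$ maps $E^\infty$ to $P(q)$.

Write $\gamma^0=\gamma\circ\varphi$, and let $u^0$ be the control of $\gamma^0$. The pair $(\tau,\varphi)$ is equivalent to the positive continuous function $b=2\tau\dot\varphi$, and the inequality becomes $|u^0-bX_1|<\lambda b$. This condition is convex in $b$. By \eqref{ident} it holds for the constant $b=2\tau(\gamma)$. Hence $E^\infty$ deformation retracts to the set of pairs $(\tau(\gamma),\gamma^0)$. Since the functions $\varphi$ form a convex set, $P(q)$ deformation retracts to the set of curves $\gamma^0$. So our map is an equivalence $P(q)\to E^\infty$.

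By Lemma \ref{smooth}, it remains to compare $E^\infty$ with the $C^1$ part of $E$. On the latter, the curve \eqref{subst} has length $L<2\lambda\tau$. Define a diffeomorphism $\varphi_1$ of $[0,1]$ by
$$
\dot\varphi_1=\frac{|\dot p|+2\lambda\tau-L}{2\lambda\tau},
$$
and put $\varphi_\sigma=(1-\sigma)\,\mathrm{id}+\sigma\varphi_1$. The curve $p\circ\varphi_\sigma^{-1}$ has energy $\int|\dot p|^2/\dot\varphi_\sigma$ and maximal speed $\max|\dot p|/\dot\varphi_\sigma$. Both are convex in $\sigma$, and at $\sigma=1$ the speed is less than $2\lambda\tau$. Thus this deformation preserves both spaces and ends in $E^\infty$.
\end{proof}

\subsection{Homotopy Type}

For $r>\lambda$ put
$$
a(r)=\arcsin\sqrt{\frac{1-r^2}{1-\lambda^2}}-\lambda\arcsin\left(\frac\lambda r\sqrt{\frac{1-r^2}{1-\lambda^2}}\right),
$$
and let $m_k(q)$, $k\ge0$, be the number of integers $n$ such that
\begin{equation}\label{count}
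k\pi(1-\lambda)+a(r)<\lambda(\psi+2\pi n)\le(k+1)\pi(1-\lambda)-a(r).
\end{equation}
For $r\le\lambda$ put $m_k(q)=0$. A wedge summand $S^0$ means an additional contractible component.

\begin{theorem}\label{th1}
For a round cone and every $q\in\SU(2)$,
$$
P(q)\simeq\Omega S^3\vee\bigvee_{k\ge0}\ \bigvee_{j=1}^{m_k(q)}S^{2k}.
$$
The equivalence can be chosen so that the inclusion $P(q)\to\Omega(q)$ is a homotopy equivalence on the summand $\Omega S^3$ and is null-homotopic on each sphere.
\end{theorem}

\begin{proof}
We study the projection of $E$ to the $\tau$-axis in four steps:
\begin{enumerate}
\item[(a)] identify its fibres with skeleta of $\Omega S^3$;
\item[(b)] find the values of $\tau$ at which each cell is present;
\item[(c)] glue the fibres together;
\item[(d)] split off the spheres.
\end{enumerate}

(a) Put $\phi(\theta)=\arccos(r\cos\theta)$. Half the trace of $q_\tau$ is $r\cos(\tau-\psi)$, so the Riemannian geodesics from $\Id$ to $q_\tau$ have lengths $2\ell_k(\tau)$, where
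\begin{equation}\label{ell}
\ell_k(\tau)=k\pi+\phi(\tau-\psi-k\pi)\in[k\pi,(k+1)\pi],\qquad k=0,1,2,\dots
\end{equation}
If $q_\tau\ne\pm\Id$, the $k$-th geodesic is nondegenerate of index $2k$. If $q_\tau=\pm\Id$, each coincidence $\ell_k=\ell_{k+1}$ corresponds to a nondegenerate critical $2$-sphere of index $2k$, which contributes cells of dimensions $2k$ and $2k+2$. Set
$$
U_k=\{\tau\mid\ell_k(\tau)<\lambda\tau\},\qquad k(\tau)=\max\{k\mid\tau\in U_k\},
$$
with $k(\tau)=-1$ outside $U_0$. By \eqref{subst}, the fibre $E_\tau$ is a sublevel set of the energy. Morse theory \cite{Mil,Bott} shows that it has one cell in each dimension $0,2,\dots,2k(\tau)$. Moreover, $\HH(q)$ is obtained from it by attaching cells of dimension at least $2k(\tau)+2$.

Fix an equivalence $J\to\HH(q)$, where $J$ is a CW complex with one cell in each even dimension. Let $J_k$ be its $2k$-skeleton, and $J_{-1}=\varnothing$. The pair $(\HH(q),E_\tau)$ is $(2k(\tau)+1)$-connected. So for $k\le k(\tau)$ the map $J_k\to\HH(q)$ lifts up to homotopy to $E_\tau$, and the lift is unique up to homotopy. For $k=k(\tau)\ge0$ the lift is a homology isomorphism of simply connected spaces, hence an equivalence.

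(b) By \eqref{ell}, each $U_k$ contains a ray, and $\tau\in U_k$ implies $[\tau,\infty)\subset U_{k-1}$ for $k\ge1$. Also,
\begin{equation}\label{bdd}
\lambda\tau<(k+1)\pi\quad\text{on every bounded component of }U_k,
\end{equation}
since otherwise that component would contain $[\tau,\infty)$.

We claim that $U_k$ has exactly $m_k(q)$ bounded components. Put $g(\theta)=\phi(\theta)-\lambda\theta$ and $\theta=\tau-\psi-k\pi$. Then $U_k$ is the sublevel set
\begin{equation}\label{sub}
g(\theta)<\lambda\psi-k\pi(1-\lambda).
\end{equation}
For $r<1$, the derivative $\phi'=r\sin\theta/\sqrt{1-r^2\cos^2\theta}$ is odd, symmetric about $\pi/2$, and increases from $0$ to $r$ on $[0,\pi/2]$. If $r\le\lambda$, then $g$ is strictly decreasing and $U_k$ is a ray.

Let $r>\lambda$, and define $\theta_*\in[0,\pi/2)$ by $\sin\theta_*=\frac\lambda r\sqrt{\frac{1-r^2}{1-\lambda^2}}$. The function $g$ strictly increases on $[\theta_*,\pi-\theta_*]+2\pi\Z$ and strictly decreases on the complementary intervals. This also holds for $r=1$. Its local minima and maxima are
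$$
g(\theta_*+2\pi n)=a(r)-2\pi\lambda n,\qquad
g(\pi-\theta_*+2\pi n)=\pi(1-\lambda)-a(r)-2\pi\lambda n .
$$
The maxima decrease with $n$, so a component containing a local maximum is unbounded. Hence the bounded components correspond to those $n$ for which the $n$-th minimum satisfies \eqref{sub} and the $n$-th maximum does not. This is condition \eqref{count}.

(c) Call $\tau>0$ singular if $\ell_k(\tau)=\lambda\tau$ for some $k$. By (b), the singular values form a sequence $\tau_1<\tau_2<\dots$ tending to infinity. Put $\tau_0=0$ and $I_j=(\tau_j,\tau_{j+1})$.

Over $I_j$ the space $E$ is a fibre bundle. Indeed, $A_\tau(\gamma)=\int|u-2\tau X_1|^2-4\lambda^2\tau^2$ satisfies the Palais--Smale condition and has $0$ as a regular value. The function $\partial_\tau A_\tau$ and its gradient are bounded on bounded sets. So $\|\nabla A_\tau\|$ is bounded away from zero where $|A_\tau|$ is small, locally uniformly in $\tau$. The flow of $\partial_\tau-\partial_\tau A_\tau\,\nabla A_\tau/\|\nabla A_\tau\|^2$, with the second term cut off away from the zero level, gives local trivializations.

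Since $E$ is open, it contains disjoint open sets $\{(\tau,\gamma)\mid\gamma\in E_{\tau_j},\ |\tau-\tau_j|<\varepsilon_j(\gamma)\}$, $j\ge1$, where the $\varepsilon_j$ are small positive continuous functions. Together with the sets $E|_{I_j}$, they cover $E$ without triple intersections. By \cite[Section 4.G]{Hat}, $E$ is equivalent to the union of the mapping cylinders of the diagram
$$
E|_{I_0}\leftarrow E_{\tau_1}\to E|_{I_1}\leftarrow E_{\tau_2}\to\cdots
$$
All the arrows commute with the projections to $\HH(q)$. By the uniqueness of lifts in (a), we may replace each space by the corresponding $J_{k(\tau)}$ and each arrow by an inclusion of skeleta. Denote the resulting union of cylinders by $Y$.

(d) Let $k'(\tau)$ be the largest $k$ for which $\tau$ lies in the unbounded component of $U_k$, or $-1$ if there is none. This function is nondecreasing and tends to infinity. By (b), $k(\tau)=k'(\tau)$ except on the bounded components of the sets $U_k$, where $k(\tau)=k=k'(\tau)+1$. By \eqref{bdd}, such a component contains no singular value, so it is one of the intervals $I_j$.

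The skeleta $J_{k'(\tau)}$ therefore form a subspace $Y'\subset Y$ which is a mapping telescope, and $Y'\to\HH(q)$ is an equivalence. The space $Y$ is obtained by attaching one $2k$-cell directly to $Y'$ for each bounded component of $U_k$. For $k\ge1$ its attaching map is that of the $2k$-cell of $J$, which is null-homotopic in $Y'$. This gives the wedge decomposition.

Finally, subtract from each sphere of positive dimension the element of $\pi_{2k}(Y')$ that has the same image in $\HH(q)$. The new spheres are null-homotopic in $\HH(q)$. Together with $Y'$ they still give a homology isomorphism onto the simply connected component containing $Y'$, hence an equivalence.
\end{proof}

\subsection{Dependence on the Endpoint}

\begin{corollary}\label{hear}
Let $c=(1,1)$.
\begin{itemize}
\item[(1)] The inclusion $P(q)\to\Omega(q)$ is a homotopy equivalence if and only if $x_1^2+y_2^2\le\frac12$.
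\item[(2)] If $x_1^2+y_2^2>\frac12$, the even Betti numbers of $P(q)$ take the values $1$ and $2$ and are not eventually periodic. In particular, the Poincar\'e series of $P(q)$ is not rational.
\item[(3)] If $x_1^2+y_2^2>\frac12$, then $P(q')\simeq P(q)$ if and only if $q'=e^{tX_1}qe^{-tX_1}$ for some $t$. In particular, the spaces $P(q)$ realize a continuum of homotopy types.
\end{itemize}
\end{corollary}

\begin{proof}
For $r\le\lambda=1/\sqrt2$ there are no spheres in Theorem \ref{th1}. Let $r>\lambda$. We have $a(r)=\min_{[0,\pi/2]}g$, and the minimum is attained only at $\theta_*<\pi/2$. Hence $a$ is strictly decreasing in $r$, and $0=a(1)\le a(r)<g(\pi/2)=\pi(1-\lambda)/2$.

Put $\beta=\pi(\sqrt2-1)$. By \eqref{count}, $m_k(q)=1$ if $k\beta$ belongs modulo $2\pi$ to the arc
$$
\big[\psi-\beta+\sqrt2\,a(r),\ \psi-\sqrt2\,a(r)\big),
$$
and $m_k(q)=0$ otherwise. The length of this arc lies in $(0,\beta]$. Since $\beta/2\pi$ is irrational, the points $k\beta$ are dense in the circle as $k$ runs through any arithmetic progression. This proves (1) and the aperiodicity in (2). The coefficients of a rational series satisfy a linear recurrence, so they are eventually periodic if they take finitely many values.

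By density, the Betti numbers determine the centre and the length of the arc, and hence $\psi$ and $r$. The points with given $re^{i\psi}$ form one orbit of the conjugations by $e^{tX_1}$. These conjugations are isometries that fix $\Id$ and preserve the cone, which proves (3).
\end{proof}

\section{Optimality within a Homotopy Class}

By Proposition \ref{red} and the proof of Theorem \ref{th1}, two curves in $P(q)$ are timelike homotopic exactly when their numbers $\tau(\gamma)$ lie in the same component of $U_0$. We call the class of the unbounded component \emph{principal}. The other $m_0(q)$ classes are contractible. Put
$$
D(\tau)=\lambda^2\tau^2-\arccos^2\big(r\cos(\tau-\psi)\big).
$$

\begin{theorem}\label{th2}
Let the cone be round. The length is unbounded on the principal class. Every other class contains exactly one longest trajectory, up to reparameterization. It is
$$
\gamma(t)=e^{tv}e^{2\tau_*tX_1},\qquad l(\gamma)=2\cot\alpha\,\sqrt{D(\tau_*)},
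$$
where $\tau_*$ is the unique maximum point of $D$ on the corresponding component of $U_0$, and $v$ is the shortest vector with $e^v=q_{\tau_*}$.
\end{theorem}

\begin{proof}
Let $I$ be a component of $U_0$. Take $\gamma$ in its class, with $u_1$ constant, and define $p$ by \eqref{subst} with $\tau=\tau(\gamma)$. By \eqref{ident} and Jensen's inequality,
$$
l(\gamma)\tan\alpha=\int_0^1\sqrt{4\lambda^2\tau^2-|\dot p|^2}\,dt\le\sqrt{4\lambda^2\tau^2-4\ell_0(\tau)^2}=2\sqrt{D(\tau)} .
$$
Equality holds exactly when $p$ is a shortest geodesic with constant speed.

Conversely, take $\tau\in I$ and a shortest geodesic $e^{tv}$ from $\Id$ to $q_\tau$. Put $\gamma=e^{tv}e^{2\tau tX_1}$. Then $(\tau,\gamma)\in E^\infty$, so $\gamma$ belongs to the class of $I$, and \eqref{ident} gives $l(\gamma)\tan\alpha\ge2\sqrt{D(\tau)}$. Thus the supremum of $l$ on the class is $2\cot\alpha\,\sup_I\sqrt D$. It is infinite if $I$ is unbounded.

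Let $I$ be bounded. The supremum is attained, since $D$ vanishes at the ends of $I$. By \eqref{bdd} we have $\ell_0<\pi$ on $I$, so the shortest geodesics are unique. It remains to show that $D$ has only one critical point in $I$. Choose $\psi$ modulo $2\pi$ so that $I$ corresponds to $n=0$ in \eqref{count}, and put $\theta=\tau-\psi$. If $r=1$, then $D=\lambda^2\tau^2-(\tau-\psi)^2$ on $I$, which is strictly concave.

Let $r<1$, and let $\theta_+\in(\theta_*,\pi-\theta_*]$ correspond to the right end of $I$. At a critical point, $\phi\phi'=\lambda^2\tau>\lambda\phi$. So $\phi'>\lambda$, and $\theta\in(\theta_*,\theta_+)$. Differentiating $\cos\phi=r\cos\theta$ twice gives
$$
\frac12D''=\lambda^2-1+(1-r^2)\,\frac{1-\phi\cot\phi}{\phi^2}\cdot\frac{\phi^2}{\sin^2\phi}.
$$
Both fractions are positive and strictly increasing for $\phi\in(0,\pi)$; the first is a series in $\phi^2$ with positive coefficients. Hence $D'$ is strictly convex on $[\theta_*,\theta_+]$. At $\theta_+$ we have $D'=2\phi(\lambda-\phi')\le0$. So $D'$ cannot have two zeros in $(\theta_*,\theta_+)$.
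\end{proof}

\begin{example}
Let $c=(1,1)$. For the arc $e^{tX_1}$, $0\le t\le T$, we have $r=1$, $\psi=T/2$ and $\tau(\gamma)=T$. It is longest in its timelike homotopy class if and only if $T\le2\pi(\sqrt2-1)$. For larger $T$ it can be deformed, through timelike curves with the same endpoints, into arbitrarily long ones.
\end{example}

\section{Closed Trajectories}

We now allow an arbitrary cone $C_c$. The substitution \eqref{subst} no longer applies, and we deform the cone instead.

\begin{theorem}\label{th3}
For every left-invariant Lorentzian metric on $\SU(2)$ whose cone has perimeter $2\pi\lambda$,
$$
\Lambda_c\simeq S^3\times\Big(\Omega S^3\vee\bigvee_{n\ge1}S^{2k_n}\Big),\qquad
k_n=\Big\lceil\frac{2n\lambda}{1-\lambda}\Big\rceil-1 .
$$
The second factor is the homotopy type of $P_c(\Id)$.
\end{theorem}

\begin{example}
For $c=(1,1)$ we get $k_n=\lfloor2n(1+\sqrt2)\rfloor$, so
$$
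P_c(\Id)\simeq\Omega S^3\vee S^8\vee S^{18}\vee S^{28}\vee S^{38}\vee S^{48}\vee S^{56}\vee\cdots
$$
\end{example}

\begin{example}
For $\lambda=\frac12$ we get $\Omega S^3\vee S^2\vee S^6\vee S^{10}\vee\cdots$. The same space occurs in \cite{Sal} for a right-angled plane sector, which is a limit of cones with perimeters tending to $\pi$.
\end{example}

\begin{corollary}
There are exactly $1+\lfloor\frac{1-\lambda}{2\lambda}\rfloor$ timelike homotopy classes of closed timelike curves. In particular, there is only one class if and only if the perimeter exceeds $2\pi/3$. Moreover, $\Lambda_c\simeq\Lambda_{c'}$ if and only if $\lambda(c)=\lambda(c')$.
\end{corollary}

\begin{proof}
We have $k_n=0$ exactly when $n\le\frac{1-\lambda}{2\lambda}$. The even Betti numbers of $\Lambda_c$ have limiting mean $1+\frac{1-\lambda}{2\lambda}$, which determines $\lambda$.
\end{proof}

Write $P_c=P_c(\Id)$. The perimeter of a convex spherical domain is strictly monotone under inclusion, by Crofton's formula. So $\lambda(\rho c)$ strictly increases from $0$ to $1$ as $\rho$ runs from $0$ to $\infty$. The next lemma shows that, in bounded degrees, the topology of $P_{\rho c}$ changes only at rational values of $\lambda$ with bounded denominator.

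\begin{lemma}\label{stab}
For each compact set $\KK\subset(0,\infty)^2$ and each $N\ge1$ there is $k_0$ with the following property. Suppose that $\rho>1$, that the segment $[c,\rho c]$ lies in $\KK$, and that $[\lambda(c),\lambda(\rho c)]$ contains no fraction with denominator at most $k_0$. Then the pair $(P_{\rho c},P_c)$ is $N$-connected.
\end{lemma}

\begin{proof}
The proof has five steps:
\begin{enumerate}
\item[(a)] pass to sublevel sets of a function of broken curves;
\item[(b)] find a conserved momentum at its critical points;
\item[(c)] show that long critical curves have large index;
\item[(d)] show that short critical curves would converge to a closed lightlike extremal;
\item[(e)] show that such an extremal makes $\lambda$ rational with bounded denominator.
\end{enumerate}
Below, $K\ge1$ is a sufficiently large constant depending only on $\KK$. We put $T=10K^4$ and $R_N=(N+1)(T+1)$.

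(a) Let
$$
f(u)=(u_1-1)^2+u_2^2/c_2^2+u_3^2/c_3^2 .
$$
For $0<\kappa<1$, the cone over the ellipsoid $\{f<\kappa\}$ is $C_{c'}$ with $c'=\sqrt{\kappa/(1-\kappa)}\,c$. Thus $c$ corresponds to $\kappa=\frac12$, and $\rho c$ to $\kappa_1=\rho^2/(1+\rho^2)$.

Take a map $z\mapsto\gamma_z$ from a ball $(B^j,\partial B^j)$, $j\le N$, to $(P_{\rho c},P_c)$. We must deform it, as a map of pairs, into $P_c$. The function $s\mapsto f(u/s)$ is minimal at $s=(u_1^2+u_2^2/c_2^2+u_3^2/c_3^2)/u_1$. Reparameterize $\gamma_z$ so that this expression is a constant $s_z$. Then $f(u/s_z)<\kappa_1$ for all $z$, and $f(u/s_z)<\frac12$ for $z\in\partial B^j$.

Fix $R\ge\max(\max_z s_z,R_N,8K)$ and a smooth convex function $\chi$ with $\chi=0$ on $(-\infty,R]$ and $\chi(R+1)=1$. For a large integer $M$, consider the open set of points $(s,q_1,\dots,q_{M-1})\in(0,R+2)\times G^{M-1}$ such that
$$
q_{i-1}^{-1}q_i=e^{hv_i},\quad f(v_i)<1\quad(1\le i\le M),\qquad\text{where } h=s/M,\quad q_0=q_M=\Id .
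$$
On this set define the smooth function
$$
F=\frac1M\log\sum_{i=1}^Me^{Mf(v_i)}+\chi(s).
$$
Its first term lies between $\max f(v_i)$ and $\max f(v_i)+M^{-1}\log M$.

The sets $\{F\le\kappa\}$, $\kappa<1$, are compact. Indeed, on such a set $f(v_i)\le\kappa$ and $s<R+1$. Also $s$ has a positive lower bound independent of $M$: we have $\Id=\prod e^{hv_i}=\Id+h\sum v_i+O(s^2)$, and the $X_1$-component of $h\sum v_i$ is at least $(1-\sqrt\kappa)s$.

A point of $\{F<\kappa\}$ defines a broken curve with successive controls $sv_i$. Compact families of such points give admissible families for the cone over $\{f<\kappa\}$.

As $t'-t\to0$, we have $\log(\gamma_z(t)^{-1}\gamma_z(t'))/(t'-t)=u(t)+o(1)$ uniformly in $z$ and $t$. So for large $M$, the choice $s=s_z$, $q_i=\gamma_z(i/M)$ maps $(B^j,\partial B^j)$ to $(\{F<\kappa_1\},\{F<\frac12\})$. The resulting broken curves are joined to the $\gamma_z$ by an admissible homotopy of pairs: replace a growing initial part of each of the $M$ arcs by the arc with constant control and the same endpoints.

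It now suffices to prove that, for large $M$,
\begin{equation}\label{claim}
\text{every critical point with }\tfrac12\le F\le\kappa_1\text{ has index greater than }N .
\end{equation}
Indeed, by compactness this bound persists on a slightly larger interval of values and under $C^2$-approximation of $F$ by a Morse function \cite[\S22]{Mil}. Only cells of dimension greater than $N$ are then attached between the two levels. So our map deforms into $\{F<\frac12\}$, and Lemma \ref{smooth} applies.

(b) Consider a critical point with $\frac12\le F\le\kappa_1$. The weights $w_i=Me^{Mf(v_i)}/\sum_le^{Mf(v_l)}$ have mean $1$. The equation $\partial_sF=0$ reads
\begin{equation}\label{ds}
s\chi'(s)=\frac1M\sum_iw_i\langle\nabla f(v_i),v_i\rangle .
\end{equation}
If $s>R$, convexity gives $\chi(s)\le\chi'(s)\le K/R\le\frac18$. Hence in all cases $\max f(v_i)\ge\frac14$ for large $M$.

Define
$$
\Phi_i(\xi)=f\big(h^{-1}\log(q_{i-1}^{-1}e^{h\xi}q_i)\big),\qquad\mu_i=\nabla\Phi_i(0).
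$$
The map $(h,v,\zeta)\mapsto h^{-1}\log(e^{hv}e^{h\zeta})$ is smooth up to $h=0$, where it equals $v+\zeta$. Therefore
\begin{equation}\label{mu}
\mu_i=\Ad_{q_i}\nabla f(v_i)+O(h).
\end{equation}
For large $M$, both $\mu_i$ and the Hessian of $\Phi_i$ at $0$ have norm at most $K$, and $|\mu_i|\ge1/K$ whenever $f(v_i)\ge\frac14$.

Replacing $q_i$ by $e^{h\xi}q_i$ changes $f(v_i)$ to $\Phi_i(\xi)$ and $f(v_{i+1})$ to $\Phi_{i+1}(-\xi)$. So at a critical point the vector $\mu=w_i\mu_i$ does not depend on $i$. Let $w_*\ge1$ be the largest weight. Then $|\mu|\ge w_*/K$, and $w_i\ge|\mu|/K\ge w_*/K^2$ for all $i$. Consequently
\begin{equation}\label{weights}
K^{-2}\le w_i\le K^2,\qquad K^{-1}\le|\mu|\le K^3,\qquad|f(v_i)-f(v_l)|\le\frac{2\log K}M .
\end{equation}

(c) Keep $s$ fixed and vary $q_i(\varepsilon)=e^{\varepsilon\xi_i}q_i$, where $\xi_i\perp\mu$ and $\xi_0=\xi_M=0$. Then
$$
f(v_i(\varepsilon))=\Phi_i\Big(\frac\varepsilon h(\xi_i-\xi_{i-1})-\frac{\varepsilon^2}{2h}[\xi_{i-1},\xi_i]+O(\varepsilon^3)\Big).
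$$
Each of these functions has zero derivative at $\varepsilon=0$. So $F''=\frac1M\sum w_i\,f(v_i)''$ at $\varepsilon=0$, and
\begin{equation}\label{hess}
sF''\le\sum_i\Big(\frac{K^3}h|\xi_i-\xi_{i-1}|^2-\langle\mu,[\xi_{i-1},\xi_i]\rangle\Big).
\end{equation}

We may assume $h\le1$. Put $m=\lceil T/h\rceil$. During $m$ consecutive steps, let $\xi_i$ run once around a regular $m$-gon of circumradius $1$ in the plane $\mu^\perp$, starting and ending at $0$ and oriented by $\mu$. Let $\xi_i=0$ elsewhere. The right-hand side of \eqref{hess} is then at most
$$
\frac{4\pi^2K^3}{mh}-|\mu|\,m\sin\frac{2\pi}m\le\frac{4\pi^2K^3}T-\frac4K<0 .
$$
The right-hand side of \eqref{hess} is additive over disjoint blocks of steps. So the index is at least $\lfloor M/m\rfloor\ge\lfloor s/(T+1)\rfloor$, which exceeds $N$ if $s\ge R_N$.

(d) Suppose that \eqref{claim} fails for arbitrarily large $M$. By (c), the offending critical points have $s<R_N$, so $\chi(s)=\chi'(s)=0$. Parameterize their broken curves by $[0,s]$, with controls $v_i$. Along a subsequence, $s\to s_*\in(0,R_N]$, $F\to\kappa\in[\frac12,\kappa_1]$, $\mu\to\mu_*\ne0$, and the curves converge uniformly to a curve $\gamma$ with $\gamma(0)=\gamma(s_*)=\Id$.

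Put $\nu(t)=\Ad_{\gamma(t)}^{-1}\mu_*$. By \eqref{mu} and \eqref{weights}, the controls converge uniformly to the point $u(t)$ of the ellipsoid $\{f=\kappa\}$ with outward normal $\nu(t)$. Thus $u$ is the control of $\gamma$, and
$$
u=\nabla H(\nu),\qquad\dot\nu=[\nu,u],
$$
where $H$ is the support function of the ellipsoid. Hence $H(\nu)=\langle\nu,u\rangle$ is constant. The limit of \eqref{ds} is $\int\langle\nu,u\rangle\,dt=0$, so this constant is zero. The tangent plane to the ellipsoid at $u(t)$ therefore passes through the origin. In other words, $u(t)\in\partial C_{c'}$ and $\nu(t)$ is an outward normal to this cone, where $c'\in[c,\rho c]$ corresponds to $\kappa$.

(e) We use Poinsot's description of such a motion as a cone rolling on a plane. Let $\Gamma=\partial C_{c'}\cap\{|u|=1\}$, and let $\Gamma^*$ be the closed curve of outward unit normals to the cone. Since the cone is a nondegenerate quadric, its Gauss map $\Gamma\to\Gamma^*$ is a diffeomorphism.

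The point $\nu/|\nu|$ moves along $\Gamma^*$ with speed $|u|\in(0,K]$ and returns to its initial position. So it makes $k\ge1$ full turns. The length of $\Gamma^*$ has a positive lower bound for $c'\in\KK$, and $s_*\le R_N$. Hence $k\le k_0$, for a constant $k_0$ depending only on $\KK$ and $N$.

It follows that $\hat u=u/|u|$ makes $k$ turns along $\Gamma$ with nonzero speed. The point $\omega=\Ad_\gamma\hat u$ lies on the unit circle in $\mu_*^\perp$, and $\dot\omega=\Ad_\gamma\frac{d\hat u}{dt}$ because $[u,\hat u]=0$. So $\omega$ moves monotonically along this circle, travels the distance $2\pi k\lambda(c')$, and returns to its initial position. Thus $k\lambda(c')\in\Z$, contrary to the hypothesis.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
By Lemma \ref{smooth}, it is enough to find the homotopy type of $P_c$. For a round cone, apply Theorem \ref{th1} with $r=1$, $\psi=0$. Condition \eqref{count} becomes $k(1-\lambda)<2n\lambda\le(k+1)(1-\lambda)$, that is, $n\ge1$ and $k=k_n$.

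Now let $c^*$ be arbitrary, put $\lambda_*=\lambda(c^*)$, and let $c^\circ$ be round with $\lambda(c^\circ)=\lambda_*$. Use $(c_2/c_3,\lambda)\in(0,\infty)\times(0,1)$ as coordinates on the set of cones. Let $\KK$ be a compact neighbourhood of the segment from $c^*$ to $c^\circ$ in these coordinates. Fix $N$, and take $k_0$ from Lemma \ref{stab}. Choose an open rectangle $O=V\times(\lambda_*-\eta,\lambda_*)\subset\KK$ such that $V$ contains $1$ and $c_2^*/c_3^*$, and $(\lambda_*-\eta,\lambda_*)$ contains no fraction with denominator at most $k_0$.

Call an inclusion \emph{good} if it is bijective on $\pi_j$ for all $j<N$ and all base points. By Lemma \ref{stab}, $P_c\subset P_{\rho c}$ is good whenever $c,\rho c\in O$ and $\rho>1$.

Given $\bar c\in O$, take $\rho>1$ so close to $1$ that $O$ contains every point lying componentwise between $c=\bar c/\rho$ and $\rho^3\bar c$. For $c'$ lying componentwise between $c$ and $\rho\bar c$, we have
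$$
P_c\subset P_{c'}\subset P_{\rho^2c}\subset P_{\rho^2c'} .
$$
Both composites of two consecutive inclusions are good, so all three inclusions are good. Such points $c'$ fill a neighbourhood of $\bar c$. Since $O$ is connected, any two spaces $P_c$, $c\in O$, are joined by a zigzag of good inclusions.

The space $P_{c^*}$ is the increasing union of the open sets $P_{\rho c^*}$, $\rho<1$. So $P_{\rho c^*}\subset P_{c^*}$ is good when $\rho c^*\in O$, and the same holds for $c^\circ$. Thus, for every $N$, the spaces $P_{c^*}$ and $P_{c^\circ}$ are joined by a zigzag of good inclusions inside $\Omega(\Id)$. These inclusions also induce isomorphisms on integral homology in degrees less than $N-1$.

Since $N$ is arbitrary, Theorem \ref{th1} for $c^\circ$ gives the following facts about $P_{c^*}$. All its components are simply connected. Exactly one of them, $P'$, has $\pi_2\ne0$. The others are contractible, and there are $\#\{n\mid k_n=0\}$ of them. The kernel of $H_j(P')\to H_j(\Omega(\Id))$ is zero for odd $j$. For $j=2k>0$ it has a basis of $\#\{n\mid k_n=k\}$ classes represented by spheres.

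Finally, $C_{c^*}$ contains a round cone. Theorem \ref{th1} for that cone gives a map $\Omega S^3\to P_{c^*}$ whose composite with the inclusion into $\Omega(\Id)$ is an equivalence. This map is nonzero on $\pi_2$, so it takes values in $P'$. Together with the spheres above, it defines a map
$$
\Omega S^3\vee\bigvee_{k_n>0}S^{2k_n}\to P'
$$
which is a homology isomorphism of simply connected spaces. By Whitehead's theorem it is a homotopy equivalence.
\end{proof}

\end{document}
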